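\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\col}{col}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact Dimension of Johnson-Lindenstrauss Transform\\ under Neuroscience Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the leading constant in the optimal dimension of sign-consistent
Johnson-Lindenstrauss matrices, a model of neural compression due to Allen-Zhu, Gelashvili,
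Micali and Shavit. Let $m$ be the input dimension, $\epsilon$ the distortion, $\delta\to0$ the
failure probability and $L=\log(1/\delta)$. For fixed $\epsilon$ and $m\ge1/\delta$ the optimum is
$(2+o(1))(\epsilon^{-2}-1)L^2/\log L$. The constant drops for smaller $m$: if $\delta=m^{-k}$ for a
positive integer $k$, and $\epsilon\to0$ slowly, the optimum is
$(\frac12+o(1))(1+k^{-1/2})^2\epsilon^{-2}L^2/\log L$. The lower bounds hold for all
sign-consistent distributions, and sparse matrices attain them.

The upper bounds rest on a Hanson-Wright Lemma for dependent coefficients. It replaces a
variant proposed by Skorski, which we show to be false as stated.
\end{abstract}

\section{Introduction}

\subsection{Johnson-Lindenstrauss Transform}

Johnson and Lindenstrauss~\cite{JL} showed that a random linear map into a low-dimensional space
nearly preserves Euclidean lengths. We say that a random $d\times m$ matrix $A$ has the
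\emph{JL property} with distortion $\epsilon$ and failure probability $\delta$ when
\begin{align}\label{eq:jl}
\Pr\big[\,|\|Ax\|_2^2-1|>\epsilon\,\big]\le\delta\quad\text{for every unit vector }x\in\mathbb{R}^m.
\end{align}
Taking $\delta=n^{-2}$ and a union bound, one preserves all distances among $n$ given points. Some authors
bound the norm rather than its square. After rescaling $A$, that version with distortion $\epsilon$ is
the same as \eqref{eq:jl} with distortion $2\epsilon/(1+\epsilon^2)$.

Throughout, logarithms are natural and $L=\log(1/\delta)$. For unconstrained matrices even the leading
constant is known: Burr, Gao and Knoll~\cite{BGK} proved that the threshold is
$d\sim4\epsilon^{-2}L$ for small $\epsilon,\delta$ and large $m$. Explicit bounds for sparse matrices with
independent signs, which reach this threshold, are given in~\cite{Sko24}.

\subsection{JL Transform with Neuroscience Constraints}

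When $A$ describes the synapses from $m$ input neurons to $d$ output neurons, its columns are restricted
in two ways. A neuron has few targets, and it either excites all of them or inhibits all of them.

\begin{definition}[Sign-consistent matrices~\cite{AGMS}]
A matrix is \emph{sign-consistent} if no column has both a positive and a negative entry. Its
\emph{sparsity} $s$ is the largest number of non-zero entries in a column. We denote by
$d^*=d^*(m,\epsilon,\delta)$ the least $d$ for which some distribution over sign-consistent
$d\times m$ matrices, of any sparsity, satisfies \eqref{eq:jl}.
\end{definition}

\begin{theorem}[Allen-Zhu, Gelashvili, Micali, Shavit~\cite{AGMS}]\label{thm:prior}
Sign-consistent matrices achieve \eqref{eq:jl} with $d=O(\epsilon^{-2}L^2)$ and $s=O(\epsilon^{-1}L)$.
Conversely, if $m^{-1/2}<\epsilon<\epsilon_0$ for an absolute constant $\epsilon_0$,
$\delta\le\epsilon^{12}$ and $d=O(m/\log(1/\epsilon))$, they require
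\[
d=\Omega\left(\frac{\epsilon^{-2}L\cdot\min(L,\log m)}{\log(\epsilon^{-2}L)}\right).
\]
\end{theorem}

Jagadeesan~\cite{Jag} simplified the upper bound and obtained the tradeoff
$d=O(B\epsilon^{-2}L^2/\log^2B)$, $s=O(\epsilon^{-1}L/\log B)$ for $e\le B\le1/\delta$, which does not
lower the order of $d$. Skorski~\cite{Sko20} sought explicit constants by means of moment generating
functions (MGFs). He stated the bound $d=\lceil512\epsilon^{-2}\log^2(2/\delta)\rceil$, derived from a
variant of the Hanson-Wright Lemma~\cite{HW}; see Remark~\ref{rem:false}. These works leave an unbounded
gap between the two sides of Theorem~\ref{thm:prior}. We ask for an answer as precise as that
of~\cite{BGK}.

\begin{quote}
\textbf{Challenge} Determine $d^*$ up to a factor $1+o(1)$.
\end{quote}

\subsection{Contribution}

\subsubsection{Results}

We start with a general MGF estimate. Our multigraphs have vertices in $[m]$, no loops and no isolated
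vertices. The \emph{rank} $\rk G$ is the number of vertices of $G$ minus the number of its components. For a
symmetric array $Q$, let $Q^G$ be the product of $Q_{j,j'}$ over the edges $jj'$ of $G$, with multiplicity.

\begin{theorem}[Hanson-Wright Lemma for dependent coefficients]\label{thm:hw}
Let $(Q_{j,j'})_{j\ne j'}$ be a symmetric array of bounded random variables and let $0<p\le1$. Suppose that
$|\E Q^G|\le p^{\rk G}$ for every multigraph $G$, and that $\E Q^G=0$ if $G$ has a vertex of degree one.
Then for $\|x\|_2\le1$ and real $\lambda$
\[
\log\E\exp\Big(\lambda\sum_{j\ne j'}Q_{j,j'}x_jx_{j'}\Big)\le\frac{|\lambda|\rho}{1-\rho},
\qquad\text{provided that }\rho\triangleq e^2p|\lambda|e^{|\lambda|}<1.
\]
\end{theorem}

The second assumption is automatic if $Q_{j,j'}$ carries a factor $\sigma_j\sigma_{j'}$ with
Rademacher signs independent of everything else, as in~\cite{Sko20}.

\begin{remark}[Comparison with the earlier variant]\label{rem:false}
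The variant in~\cite{Sko20} asserts the tail bound $\exp(-\min(\epsilon^2/128v^2,\epsilon/16v))$ for
$\sum_{j\ne j'}Q_{j,j'}\sigma_j\sigma_{j'}x_jx_{j'}$, where $Q$ is arbitrary and
$v=\sup_{\|x\|_2\le1}\max_j\E(\sum_{j'}Q_{j,j'}^2x_{j'}^2)^{1/2}$. Take $x=(1,1)/\sqrt2$, zero diagonal, and
$Q_{1,2}=Q_{2,1}$ Bernoulli with small mean $p$. Then $v=p$, and the form exceeds $1/2$ with probability
$p/2$, far more than the asserted $e^{-1/(32p)}$. Its MGF is $1+p(\cosh\lambda-1)$. The same example
therefore shows that the bound of Theorem~\ref{thm:hw} is tight up to a factor $O(1+\lambda^2)$ when
$\rho\le1/2$.
\end{remark}

Theorem~\ref{thm:hw} quickly gives a dimension below the one stated in~\cite{Sko20}, for all parameters.

\begin{corollary}[Explicit sparse sign-consistent JL Lemma]\label{cor:explicit}
Let $\epsilon,\delta\in(0,1)$ and $\Lambda=\log(3/\delta)$. For every $m$, sign-consistent matrices achieve
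\eqref{eq:jl} with $d\le\frac{65\Lambda^2}{\epsilon^2\log(1+\Lambda)}$ and
$s\le\frac{5\Lambda}{\epsilon\log(1+\Lambda)}$.
\end{corollary}

Our main result identifies the optimal constant, which turns out to depend on the input dimension. For real
$k\ge1$ put
\[
\psi(k)\triangleq\frac1k\sqrt{\lfloor k\rfloor+(k-\lfloor k\rfloor)^2}.
\]
This function is continuous and decreasing, and equals $k^{-1/2}$ at the integers.

\begin{theorem}[Exact dimension of sign-consistent JL]\label{thm:main}
Let $\delta\to0$. Suppose that $\epsilon$ stays bounded away from $1$, that
$\log(1/\epsilon)=o(\log L)$, that $m\ge L^4$, and that $L/\log m\to k\in[0,\infty]$. Write
\[
d^*(m,\epsilon,\delta)=C\cdot\frac{L^2}{\epsilon^2\log L}.
\]
\begin{enumerate}[(i)]
\item If $k\le1$, then $C=2(1-\epsilon^2)+o(1)$.
\item If $1<k<\infty$ and $\epsilon\to0$, then $C\le\frac12(1+\psi(k))^2+o(1)$. Equality holds for every
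integer $k$ and for every real $k\le5$.
\item If $k=\infty$, then $C=\frac12(1-\epsilon)^2+o(1)$.
\end{enumerate}
The upper bounds are attained by matrices of sparsity $O(\epsilon^{-1}L/\log L)$ whose non-zero entries have
equal magnitude.
\end{theorem}

The choice $\delta=m^{-k}$ is the one singled out in~\cite{AGMS}. For integer $k$ and slowly vanishing
$\epsilon$ we get
\[
d^*(m,\epsilon,m^{-k})\sim\frac{(k+\sqrt k)^2}{2}\cdot\frac{\log^2m}{\epsilon^2\log\log m}.
\]
For non-integer $k>5$ we do not determine the constant. There we prove
$C\ge\frac12(1+\psi(\lceil k\rceil))^2-o(1)$, so the two bounds differ by a factor of at most
$(1+5^{-1/2})^2/(1+6^{-1/2})^2<1.06$.

\subsubsection{Proof Outline}

Two effects distort a vector. Columns can share rows, and with probability about $\delta$ a small set of
columns has $L/\log L$ such collisions. This gives an error $a=L/(s\log L)$. Also, after their signs are
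removed all columns point partly along the all-ones vector, which stretches a vector by $b=2Ls/d$. Since
$d=2L^2/(ab\log L)$, we want $ab$ to be as large as possible.

Theorem~\ref{thm:hw} shows that the total stretch is $\max(a,b)$ rather than $a+b$. Only collisions can
shrink a vector. If $m=\delta^{-1/k}$, we can discard columns until no two share more than a $1/k$ fraction of the
collision budget. The worst remaining configuration is a star, which shrinks by $\psi(k)a$. For small
$\epsilon$, the constraint $\max(a,b)+\psi(k)a\le2\epsilon$ gives the constant. For the lower bound we
find the same configurations inside an arbitrary sign-consistent matrix. See Figure~\ref{fig:outline}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[box/.style={draw,rectangle,font=\small},lab/.style={midway,right,font=\footnotesize}]
\node[box] (u1) at (0,0) {random block matrix};
\node[box] (u2) at (0,-1.4) {stretch $\max(a,b)$, shrinkage $a$};
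\node[box] (u3) at (0,-2.8) {stretch $\max(a,b)$, shrinkage $\psi a$};
\node[box] (l1) at (7,0) {any sign-consistent JL distribution};
\node[box] (l2) at (7,-1.4) {one matrix that passes all tests};
\node[box] (l3) at (7,-2.8) {$a+b\le4\epsilon/(1+\psi)$};
\draw[->] (u1)--(u2) node[lab] {Hanson-Wright};
\draw[->] (u2)--(u3) node[lab] {discarding columns};
\draw[->] (l1)--(l2) node[lab] {averaging};
\draw[->] (l2)--(l3) node[lab] {sphere, clique, star};
\end{tikzpicture}
\caption{The upper bound (left) and the lower bound (right), without lower-order terms.}
\label{fig:outline}
\end{figure}

Several ingredients are borrowed. The block construction is due to Kane and Nelson~\cite{KN}; its
sign-consistent form is mentioned in~\cite{AGMS}, and both papers expand moments over multigraphs. Large and
small coordinates are treated separately in~\cite{Jag,HKLNS}, and~\cite{HKLNS} shows that a small input
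dimension helps sparse embeddings. Discarding columns is an instance of the deletion method~\cite{AS}.
In the lower bounds we use a uniformly random test vector as in~\cite{KMN,BGK}, the $\ell_1$ norms and sign
matching of~\cite{AGMS}, the column signatures of Nelson and Nguyen~\cite{NN}, and sums of columns with common
rows as in~\cite{HKLNS}. Sampling conditionally independent copies is familiar from entropy proofs of
Sidorenko-type inequalities~\cite{Sze}.

\section{Preliminaries}

\subsection{Conventions}

Asymptotic notation refers to the limit in Theorem~\ref{thm:main} and is uniform in the vector $x$. Note
that $L^{-c}=o(\epsilon)$ for every fixed $c>0$. We set
\[
t\triangleq L/\log L,\qquad\text{so that}\quad L^{-t}=\delta\quad\text{and}\quad2^t=\delta^{-o(1)}.
\]
The slack parameter $\beta\in(0,1/10)$ is fixed while $\delta\to0$, and is sent to zero at the end. For
$1\le k<\infty$ we use the weights
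\begin{align}\label{eq:weights}
w_i\triangleq\min(1,i/k)-\min(1,(i-1)/k),\qquad i\ge1.
\end{align}
They lie in $[0,1/k]$, sum to $1$, are positive exactly for $i\le\lceil k\rceil$, and satisfy
$\|w\|_2=\psi(k)$.

\subsection{Squares of Sums}

The first fact is standard.

\begin{lemma}[Square of a Rademacher sum]\label{lem:square}
For independent Rademacher $\sigma_j$, a unit vector $x$ and $0\le\theta<1/2$, we have
$\E\exp(\theta(\sum_j\sigma_jx_j)^2)\le(1-2\theta)^{-1/2}$.
\end{lemma}
\begin{proof}
With an independent standard Gaussian $g$, the left side equals
$\E\exp(\sqrt{2\theta}g\sum_j\sigma_jx_j)$. By $\cosh z\le e^{z^2/2}$ this is at most
$\E e^{\theta g^2}=(1-2\theta)^{-1/2}$.
\end{proof}

\begin{lemma}[Cancellation in one row]\label{lem:row}
If $|y_1|\ge|y_j|$ for all $j$, then $\sum_{j\ne j'}y_jy_{j'}\ge-2|y_1|\sum_{j\ge2}|y_j|$.
\end{lemma}
\begin{proof}
We may assume $y_1=1$. Let $z=\sum_{j\ge2}|y_j|$. The left side is
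$(1+\sum_{j\ge2}y_j)^2-1-\sum_{j\ge2}y_j^2$. For $z\ge1$ it is at least $-1-z\ge-2z$. For $z<1$ it is at
least $(1-z)^2-1-z^2=-2z$.
\end{proof}

\section{Proof of Sparse Sign-Consistent JL Lemma}

Here we derive Corollary~\ref{cor:explicit} and the upper bounds of Theorem~\ref{thm:main} from
Theorem~\ref{thm:hw}, which is proved in Section~\ref{sec:hw}.

\subsection{Reduction to Quadratic Forms}

Split $d=sq$ rows into $s$ blocks of $q$ rows and put $p=1/q$. Column $j$ gets a Rademacher sign $\sigma_j$
and a uniform position $h_r(j)\in\mathbb{Z}_q$ in each block $r$, all independently. Its entries are
$\sigma_j/\sqrt s$ at these positions and zero elsewhere. We call this the \emph{block matrix}. Define
\[
U_r(y)=\sum_{j\ne j'}\mathbf{1}[h_r(j)=h_r(j')]y_jy_{j'},\qquad
W_r(y)=\sum_{j\ne j'}(\mathbf{1}[h_r(j)=h_r(j')]-p)y_jy_{j'}.
\]
For a unit vector $x$ and $y_j=\sigma_jx_j$, the error is
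\begin{align}\label{eq:error}
E(x)\triangleq\|Ax\|_2^2-1=\frac1s\sum_rU_r(y)=p\Big(\sum_jy_j\Big)^2-p+\frac1s\sum_rW_r(y).
\end{align}

\begin{proposition}\label{prop:flows}
The array $Q_{j,j'}=\mathbf{1}[h_r(j)=h_r(j')]-p$ satisfies the assumptions of Theorem~\ref{thm:hw}.
\end{proposition}
\begin{proof}
This is the classical flow expansion. We have
$Q_{j,j'}=p\sum_{\phi\ne0}\exp(2\pi\mathrm{i}\phi(h_r(j)-h_r(j'))/q)$, with $\phi\in\mathbb{Z}_q$.
Let $G$ have $n$ edges, and orient them. Then $\E Q^G$ is $p^n$ times the number of ways to put non-zero
elements of $\mathbb{Z}_q$ on the edges so that inflow equals outflow at every vertex. This is impossible if
some vertex has degree one. In general the values outside a spanning forest determine the others, so there
are at most $q^{n-\rk G}$ ways.
\end{proof}

Given the signs, the $W_r(y)$ are independent. We apply Theorem~\ref{thm:hw} to each of them, and then
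Lemma~\ref{lem:square} to the first term of \eqref{eq:error}. For $\lambda>0$ with $\rho<1$ this yields
\begin{align}\label{eq:mgf}
\E e^{\lambda sE(x)}\le(1-2\lambda sp)^{-1/2}e^{\lambda s\rho/(1-\rho)},\qquad
\E e^{-\lambda sE(x)}\le e^{\lambda sp}e^{\lambda s\rho/(1-\rho)},
\end{align}
where the first bound needs $2\lambda sp<1$.

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Take $\lambda=\frac12\log(1+\Lambda)$, $s=\lceil2\Lambda/(\epsilon\lambda)\rceil$ and
$q=\lceil12\Lambda/\epsilon\rceil$. Since $\lambda e^\lambda\le e^\lambda\sinh\lambda=\Lambda/2$, we have
$\rho\le\epsilon/3$ and $\rho/(1-\rho)\le\epsilon/2$. Also $\lambda s\le5\Lambda/(2\epsilon)$, so
$2\lambda sp\le5/12$. By \eqref{eq:mgf} and Markov's inequality,
$\Pr[|E(x)|>\epsilon]\le2\sqrt{12/7}\,e^{-\lambda s\epsilon/2}\le3e^{-\Lambda}=\delta$. Finally
$q\le13\Lambda/\epsilon$ and $s\le5\Lambda/(\epsilon\log(1+\Lambda))$.
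\end{proof}

For the rest of the section, $s$ and $q$ are such that
\[
a\triangleq t/s\quad\text{and}\quad b\triangleq2pL\quad\text{are both }\Theta(\epsilon).
\]
In particular $d=2Lt/(ab)$, $s\le L^2$, $p=O(1/L)$ and $sp=O(1)$.

\begin{proposition}[Tails of the block matrix]\label{prop:tails}
For every $m$, with probability $1-o(\delta)$,
\[
-(1+2\beta)a\le E(x)\le(1+2\beta)\max(a,b).
\]
\end{proposition}
\begin{proof}
Use \eqref{eq:mgf} with $\lambda=(1-\beta)L/(s\max(a,b))$ for the upper tail, so that
$2\lambda sp\le1-\beta$, and with $\lambda=(1-\beta)L/(sa)$ for the lower tail. In both cases
$\lambda\le(1-\beta)\log L$, so $\rho=O(L^{-\beta}\log L)=o(\epsilon)$. Markov's inequality bounds either
tail by $\beta^{-1/2}\delta^{(1-\beta)(1+2\beta)-o(1)}=o(\delta)$.
\end{proof}

\subsection{Lower Tail and Collisions}

Fix $1\le k<\infty$ and write $\psi=\psi(k)$, $N=\lceil L^\beta\rceil$ and $t'=t/(1-4\beta)$. For a set $S$ of
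columns, the number of \emph{collisions} $\col(S)$ is $s|S|$ minus the size of the union of their supports.
Call $S$ \emph{crowded} if $2\le|S|\le N$ and $\col(S)>(|S|-1)t'/k$.

\begin{proposition}\label{prop:col}
Uniformly in $|S|\le N$ and $\omega>0$, we have
$\Pr[\col(S)>\omega t']\le e^{o(L)}\delta^{(1+\beta)\omega}$.
\end{proposition}
\begin{proof}
Reveal the $s|S|$ positions one at a time. Each hits an occupied row with conditional probability at most
$Np$. For $z=L^{1-3\beta}$ we get $\E z^{\col(S)}\le\exp(zN^2sp)=e^{o(L)}$. Now use Markov's inequality and
$(1-3\beta)/(1-4\beta)\ge1+\beta$.
\end{proof}

\begin{proposition}[Improved lower tail]\label{prop:lowertail}
Let $H$ index the $N$ coordinates of $x$ of largest magnitude. For the block matrix,
\[
\Pr\Big[E(x)<-\Big(\frac{\psi}{1-4\beta}+2\beta\Big)a\ \text{ and $H$ has no crowded subset}\Big]=o(\delta).
\]
\end{proposition}
\begin{proof}
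Assume $|x_1|\ge|x_2|\ge\cdots$, so that $H=[N]$. Fix the signs and let $y_H$ be $y$ with the coordinates
outside $H$ set to zero.

\emph{Small coordinates.} Let $X_r=W_r(y)-W_r(y_H)$. We claim that $\E X_r^n\le C_nN^{-n/2}$ for each fixed
even $n$. Expand $X_r^n$ over multigraphs with $n$ edges, and mark the vertices outside $H$. The number of
marked isomorphism types depends only on $n$, and by Proposition~\ref{prop:flows} only types with all degrees
at least $2$ contribute. Consider one with $\ell$ marked vertices. Its rank is at least $\ell/2$. The marked
degrees sum to at least $n$, because every edge has a marked end. Summing $|y_j|^{\deg}$ over the possible
labels $j$ of a vertex gives at most $1$, and at most $N^{-(\deg-2)/2}$ for a marked vertex, since
$|y_j|\le N^{-1/2}$ outside $H$. Up to a factor depending on $n$, the type thus contributes at most
$p^{\ell/2}N^{\ell-n/2}\le N^{-n/2}$, as $p\le N^{-2}$. This proves the claim.

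Call block $r$ \emph{exceptional} if $|X_r|>N^{-1/4}$. By the claim with $n$ large, this has probability at
most $L^{-2-2/\beta}$. Blocks are independent, so $\beta t$ or more are exceptional with probability at most
$(sL^{-2-2/\beta})^{\beta t}\le\delta^2$. In an exceptional block we use $U_r(y)\ge-1$, which holds because
$1+U_r(y)$ is a sum of squares. In any other block
\[
U_r(y)\ge U_r(y_H)-N^{-1/4}-p(N+1)=U_r(y_H)-o(\epsilon).
\]

\emph{Large coordinates.} Let $c_j$ be the number of blocks in which column $j$ shares its row with an
earlier column. Applying Lemma~\ref{lem:row} to $y_H$ in every row, we get with probability $1-o(\delta)$
\begin{align}\label{eq:head}
E(x)\ge-\frac2s|x_1|\sum_{j=2}^Nc_j|x_j|-\beta a-o(\epsilon).
\end{align}
By Proposition~\ref{prop:col}, $\col(H)\le t'$ with probability $1-o(\delta)$. If in addition $H$ has no crowded
subset, then for all $i<N$
\[
c_2+\dots+c_{i+1}=\col([i+1])\le t'\min(1,i/k)=t'(w_1+\dots+w_i).
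\]
Therefore
\[
2|x_1|\sum_{j=2}^Nc_j|x_j|\le^{(a)}2t'|x_1|\sum_{i<N}w_i|x_{i+1}|
\le^{(b)}2t'\psi|x_1|\sqrt{1-x_1^2}\le t'\psi,
\]
where (a) is summation by parts and (b) is the Cauchy-Schwarz inequality. Insert this in \eqref{eq:head}.
\end{proof}

\subsection{Removing Crowded Sets}

Discarding columns destroys their independence. We deal with this by coupling the result with a block matrix.

\begin{proposition}\label{prop:delete}
For $m\le\delta^{-1/k}$ there is a distribution over sign-consistent $sq\times m$ matrices, with $s$ non-zero
entries of magnitude $s^{-1/2}$ in each column, such that for every unit $x$, with probability $1-o(\delta)$,
\begin{align}\label{eq:window}
1-\psi a-O(\beta\epsilon)\le\|Ax\|_2^2\le1+\max(a,b)+O(\beta\epsilon).
\end{align}
\end{proposition}
\begin{proof}
We may assume $m=\lfloor\delta^{-1/k}\rfloor$. Draw a \emph{pool} of $m+\lfloor m/L\rfloor$ independent
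unsigned block columns. By Proposition~\ref{prop:col}, the expected number of crowded sets in it is at most
\[
\sum_{n=2}^N(2m)^ne^{o(L)}\delta^{(1+\beta)(n-1)/k}
\le2me^{o(L)}\sum_{n\ge2}(2\delta^{\beta/k})^{n-1}=o(m/L).
\]
So the event $\mathcal{G}$ that there are at most $\lfloor m/L\rfloor$ of them has probability at least
$1/2$. As a function of the pool, select a set $\mathcal{C}$ of $m$ members that contains no crowded set
whenever $\mathcal{G}$ holds. Let $A$ consist of the members of $\mathcal{C}$ in uniformly random order, with
independent signs. Our distribution is the law of $A$ given $\mathcal{G}$.

We realize $A$ as follows. Draw $m$ members of the whole pool in order, uniformly without replacement, and
give them independent signs. The result $\tilde A$ is distributed as the block matrix. Let $Z\subseteq[m]$ be
the positions holding members outside $\mathcal{C}$. Replace those columns by the unused members of
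$\mathcal{C}$, in random order and with fresh signs. Given the pool and $Z$, the resulting order and signs
are uniform. Hence $A$ has the required law and, given the pool, is independent of $Z$.

Given the pool, $\Pr[j\in Z]=\zeta_1$ and $\Pr[j,j'\in Z]=\zeta_2$ for all $j\ne j'$, where
$\zeta_2\le\zeta_1\le1/L$. The signs of $\tilde A$ on $Z$ are not used in $A$, so
\[
\E\big[\|Ax-\tilde Ax\|_2^2\,\big|\,\text{pool},A\big]
=2\zeta_1+\zeta_2(\|Ax\|_2^2-1)\le(2+\|Ax\|_2^2)/L.
\]
Consequently, given the pool and $A$, with probability at least $3/4-N/L\ge1/2$ we have
\begin{align}\label{eq:couple}
Z\cap H=\emptyset\quad\text{and}\quad\|Ax-\tilde Ax\|_2^2\le4(2+\|Ax\|_2^2)/L,
\end{align}
where $H$ is as in Proposition~\ref{prop:lowertail}.

Let $\mathcal{B}$ be the union of the failure events of Propositions~\ref{prop:tails}
and~\ref{prop:lowertail} for $\tilde A$. Suppose that $\mathcal{G}$ and \eqref{eq:couple} hold and
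$\mathcal{B}$ does not. Then $H$ has no crowded subset in $\tilde A$, so $\tilde A$ satisfies the upper bound
of the first proposition and the lower bound of the second. By \eqref{eq:couple},
$\|Ax\|_2^2=\|\tilde Ax\|_2^2+O(L^{-1/2})$, and \eqref{eq:window} follows. Thus
$\Pr[\mathcal{G}\text{ holds and \eqref{eq:window} fails}]\le2\Pr[\mathcal{B}]=o(\delta)$.
Conditioning on $\mathcal{G}$ costs another factor of $2$.
\end{proof}

\subsection{Concluding the Upper Bounds}

By Proposition~\ref{prop:tails}, \eqref{eq:window} also holds with $\psi=1$ for arbitrary $m$. Suppose that
$a_0\le b_0$ are $\Theta(\epsilon)$ and satisfy
\[
(1-\epsilon)(1+b_0)=(1+\epsilon)(1-\psi a_0).
\]
Fix a small $\gamma>0$, choose $s,q$ with $a\sim(1-\gamma)a_0$ and $b\sim(1-\gamma)b_0$, and take $\beta$
small enough. Then \eqref{eq:window} implies $1-\psi a_0\le\|Ax\|_2^2\le1+b_0$, so
$\sqrt{(1+\epsilon)/(1+b_0)}\,A$ satisfies \eqref{eq:jl}. Since $\gamma$ is arbitrary,
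$d^*\le(2+o(1))Lt/(a_0b_0)$.

For part (i), take $\psi=1$, $a_0=\epsilon/(1+\epsilon)$ and $b_0=\epsilon/(1-\epsilon)$. This gives
$C\le2(1-\epsilon^2)+o(1)$. For parts (ii) and (iii), fix $1\le k'<k$, so that eventually
$m\le\delta^{-1/k'}$. Take $\psi=\psi(k')$ and $a_0=b_0=2\epsilon/(1-\epsilon+(1+\epsilon)\psi)$. This gives
\[
C\le\tfrac12\big(1-\epsilon+(1+\epsilon)\psi(k')\big)^2+o(1),
\]
and we let $k'\to k$. In all cases $s=t/a=O(t/\epsilon)$.

\section{Proof of Lower Bounds}

Consider any sign-consistent distribution satisfying \eqref{eq:jl}. We may assume
$L\le d\le3Lt/\epsilon^2$. Indeed, a larger $d$ already obeys all the claimed bounds. A smaller $d$ could be
padded to $\lceil L\rceil$ with zero rows, contradicting the bounds proved below.

\subsection{Reduction to One Matrix}

A \emph{pattern} is either a flat vector $(1,\dots,1)/\sqrt\ell\in\mathbb{R}^\ell$ with $1\le\ell\le t$, or
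one further unit vector $y^*$ of bounded length, to be chosen later. Each pattern defines a random test vector:
put its entries on uniformly random distinct coordinates, with independent random signs. One more test vector
is uniform on the unit sphere. There are at most $t+2$ tests. By averaging, some sign-consistent matrix $A$
distorts each test vector by more than $\epsilon$ with probability at most $(t+2)\delta$. Fix this $A$.

Let $u_1,\dots,u_m$ be its columns with signs removed, so they are non-negative. A tuple $(j_i)$ of distinct
indices is \emph{bad} for a pattern $y$ if $|\|\sum_iy_iu_{j_i}\|_2^2-1|>\epsilon$. The random signs of a test
match the column signs with probability at least $2^{-t}$. Hence
\begin{align}\label{eq:bad}
\text{a pattern of length $\ell$ has at most $\delta'm^\ell$ bad tuples},\qquad
\delta'\triangleq2^t(t+2)\delta=\delta^{1-o(1)}.
\end{align}
In particular $J_0=\{j:|\|u_j\|_2^2-1|\le\epsilon\}$ misses at most $\delta'm$ indices.

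\begin{proposition}[Large entries are rare]\label{prop:large}
Fix $1<\alpha\le3$, and let $\ell=\lfloor(1-\beta)t/\alpha\rfloor$ and $\theta_\alpha=2\epsilon/(\ell-1)$.
For each row $i$, fewer than $mL^{-\alpha}$ indices $j\in J_0$ have $u_j(i)^2>\theta_\alpha$.
\end{proposition}
\begin{proof}
Suppose there are $n\ge mL^{-\alpha}$ such indices; note $n\ge L\ge2\ell$. Any $\ell$ of them are bad for the
flat pattern, as the squared norm exceeds $1-\epsilon+(\ell-1)\theta_\alpha=1+\epsilon$. This gives at least
$(n/2)^\ell\ge2^{-t}\delta^{1-\beta}m^\ell$ bad tuples, contradicting \eqref{eq:bad}.
\end{proof}

Let $J=\{j\in J_0:\|u_j\|_\infty^2\le7\epsilon/t\}$. As $\theta_3\le7\epsilon/t$, we have
$m-|J|\le\delta'm+dmL^{-3}\le mL^{-1/2}$. From now on $j_0$ is uniform on $J$ and $u=u_{j_0}$. Put
\[
v=\E\|u\|_2^2,\qquad\bar s=\E\|u\|_1^2,\qquad\epsilon_+=1+\epsilon-v,\qquad\epsilon_-=v-1+\epsilon.
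\]
Then $\epsilon_\pm\ge0$ and $\epsilon_++\epsilon_-=2\epsilon$. The number $\bar s$ plays the role of the
sparsity, and in this section we set
\begin{align}\label{eq:ab}
a\triangleq\frac{(1-\beta)t}{\bar s},\qquad b\triangleq\frac{2(1-\beta)L\bar s}{d},\qquad
\text{so that}\quad d=\frac{2(1-\beta)^2Lt}{ab}.
\end{align}

\subsection{Testing on the Sphere}

\begin{proposition}\label{prop:sphere}
We have $b\le\epsilon_++o(\epsilon)$.
\end{proposition}
\begin{proof}
Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $A^TA/m$ and let $\tau$ be their sum. By sign-consistency
the entries of $A^T\mathbf{1}$ are $\pm\|u_j\|_1$. Hence
\begin{align}\label{eq:eigen}
\tau\ge(1-L^{-1/2})v,\qquad\mu_1\ge\frac{\|A^T\mathbf{1}\|_2^2}{dm}\ge(1-L^{-1/2})\frac{\bar s}{d}.
\end{align}
For uniform $x$, the variable $\|Ax\|_2^2$ has the law of $m\sum_i\mu_ig_i^2/\sum_ig_i^2$, with independent
standard Gaussians $g_i$. The event $2(1-\beta)L\le g_1^2\le2L$ has probability $\delta^{1-\beta+o(1)}$.
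Independently of it, by Chebyshev's inequality, with probability at least $5/9$
\[
\sum_{i\ge2}g_i^2\le m+3\sqrt m\qquad\text{and}\qquad
\sum_{i\ge2}\mu_ig_i^2\ge\tau-\mu_1-3\sqrt{\mu_1\tau}.
\]
The intersection has probability above $(t+2)\delta$, so it contains an outcome with
$\|Ax\|_2^2\le1+\epsilon$. Since $m\ge L^4$, this gives
\[
2(1-\beta)L\mu_1+\tau-\mu_1-3\sqrt{\mu_1\tau}\le1+\epsilon+O(L^{-2}).
\]
The two subtracted terms are $O(L^{-1/2})(L\mu_1+\tau)$. With \eqref{eq:eigen} we obtain
$v+b\le1+\epsilon+O(L^{-1/2})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(iii)]
Let $\theta=\theta_{1+\beta}$. By Proposition~\ref{prop:large}, the squared entries above $\theta$ in the
columns of $J$ sum to at most $dmL^{-1-\beta}\cdot7\epsilon/t=o(m)$. Every other entry $z$ satisfies
$z\ge z^2/\sqrt\theta$. So $\bar s\ge(\E\|u\|_1)^2\ge(1-\epsilon-o(1))^2/\theta$, that is,
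$a\le(2+2\beta+o(1))\epsilon/(1-\epsilon)^2$. By Proposition~\ref{prop:sphere}, $b\le(2+o(1))\epsilon$.
Insert both in \eqref{eq:ab} and let $\beta\to0$.
\end{proof}

\subsection{Testing on Pairs}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
Here $m\ge\delta^{-1+o(1)}$. Take $y^*=(1,-1)/\sqrt2$ and $h=\lfloor(1-\beta)t\rfloor$. Let $R_j$ be the squared
norm of $u_j$ outside its $h$ largest entries. We first show that
\begin{align}\label{eq:rest}
\E R_{j_0}\ge1-\epsilon-o(\epsilon).
\end{align}
Label $j\in J$ by the positions of these $h$ entries and by their values rounded down to multiples of
$\sqrt{7\epsilon/t}/\log L$. Since $d/h\le L^{1+o(1)}$, the number of labels is at most
$\binom dh(1+\log L)^h\le\delta^{-1+\beta-o(1)}$. By non-negativity, two columns with the same label satisfy
$\|u_j-u_{j'}\|_2^2\le7\epsilon/\log^2L+R_j+R_{j'}$. So within
$J'=\{j\in J:R_j<1-\epsilon-4\epsilon/\log^2L\}$, any two distinct indices with the same label are bad for $y^*$.
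If $|J'|\ge m/L$, then $|J'|$ is at least twice the number of labels, and the Cauchy-Schwarz inequality gives at least
$m^2\delta^{1-\beta+o(1)}$ such pairs. This contradicts \eqref{eq:bad}. Hence $|J'|<m/L$, which proves
\eqref{eq:rest}.

Write $R=R_{j_0}$, let $\theta$ be the $h$-th largest entry of $u$, and put $z=h\theta^2$ and
$D=2(1-\beta)Lh/d$. If $\theta>0$, then
\[
\|u\|_2^2+\frac Dh\|u\|_1^2\ge^{(a)}R+z+D\frac{(R+z)^2}{z}
=(1+2D)R+(1+D)z+\frac{DR^2}{z}\ge^{(b)}\kappa R,
\]
where $\kappa=(\sqrt D+\sqrt{1+D})^2$. Step (a) uses $\|u\|_1\ge h\theta+R/\theta$, and (b) is the AM-GM
inequality. If $\theta=0$, then $R=0$ and the outer inequality is trivial. The expectation of the left side is $v+b$. So
Proposition~\ref{prop:sphere} and \eqref{eq:rest} give
$1\le\kappa\le\frac{1+\epsilon}{1-\epsilon}+o(\epsilon)$, and therefore
\[
D=\frac{(\kappa-1)^2}{4\kappa}\le(1+o(1))\frac{\epsilon^2}{1-\epsilon^2}.
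\]
Thus $C\ge2(1-\beta)^2(1-\epsilon^2)-o(1)$, and we let $\beta\to0$.
\end{proof}

\subsection{Testing on Cliques and Stars}

Now let $\epsilon\to0$ and $1\le k<\infty$. About $m$ we use only that $m\ge\delta^{-1/k+o(1)}$. Put
$K=\lceil k\rceil$ and $\psi=\psi(k)$. With the weights \eqref{eq:weights}, take the \emph{star} pattern
\[
y^*=\tfrac1{\sqrt2}\,(1,-w_1/\psi,\dots,-w_K/\psi).
\]
We look for a column that overlaps $K$ others. If these leaves also overlap one another, the star shrinks less.
We will show that, for the values of $k$ in the theorem, such overlaps cost at least as much as they gain.

For $j\in J$ define a distribution on rows by $\pi_j(i)=u_j(i)^2/\|u_j\|_2^2$; note $\pi_j(i)\le8\epsilon/t$.
For fixed $\omega\in(0,1/k]$, a \emph{signature of weight $\omega$} is a sequence $T$ of
$h=\lfloor(1-\beta)\omega t\rfloor$ rows drawn independently from $\pi=\pi_{j_0}$. Define
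\[
M=\E[u\mid T],\qquad\bar M=\E[M\mid j_0],\qquad f(\omega)=\E\|M\|_2^2,\qquad g(\omega)=\E\|\bar M\|_2^2.
\]
Then $g(\omega)\ge0$ and $f(\omega)-g(\omega)=\E\|M-\bar M\|_2^2$.

\begin{proposition}[Resampled tuples are not distorted]\label{prop:resample}
Let $T_1,\dots,T_n$, $n\le K$, be signatures of $j_0$ whose weights $\omega_i\le1/k$ sum to at most $1$.
They may be independent given $j_0$, or all equal. Given $j_0$ and the signatures, draw $j_1,\dots,j_n$
independently, with $j_i$ following the conditional law of $j_0$ given $T_i$. Then each $j_i$ is uniform on $J$,
and for every pattern $y=(y_0,\dots,y_n)$
\[
\Big|\,\E\Big\|\sum_{i=0}^ny_iu_{j_i}\Big\|_2^2-1\Big|\le\epsilon+O(1/L).
\]
\end{proposition}
\begin{proof}
The pair $(j_i,T_i)$ has the law of $(j_0,T_i)$, so $j_i$ is uniform. Call a value of a signature of length $h$
\emph{rare} if its probability is below $d^{-h}/L$. A signature is rare with probability at most $1/L$. If
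$T_i$ has length $h_i$ and is not rare, Bayes' rule gives, for every $j$,
\[
\Pr[j_i=j\mid T_i]\le\frac{L(8\epsilon d/t)^{h_i}}{|J|}\le\frac{\delta^{-(1-\beta)\omega_i-o(1)}}{m},
\]
because $8\epsilon d/t\le24L/\epsilon=L^{1+o(1)}$. The right side is at most $\delta^{\beta/k-o(1)}$. So the
probability that no signature is rare and two indices coincide is $o(1/L)$. Next, the probability that no
signature is rare and $(j_0,\dots,j_n)$ equals a given tuple is at most $\delta^{-1+\beta-o(1)}m^{-n-1}$. By
\eqref{eq:bad}, these probabilities sum to $o(1/L)$ over the bad tuples. Hence the squared norm lies in
$[1-\epsilon,1+\epsilon]$ with probability $1-O(1/L)$. It always lies in $[0,2(K+1)]$.
\end{proof}

\begin{corollary}\label{cor:tests}
We have $f(\omega)=O(\epsilon)$, and
\begin{align}
\epsilon_+&\ge Kf(1/K)-o(\epsilon),\label{eq:clique}\\
\epsilon_-&\ge\sum_{i=1}^K\frac{w_i}{\psi}f(w_i)-\frac{K-1}{2\psi^2}\sum_{i=1}^Kw_i^2g(w_i)-o(\epsilon).\label{eq:star}
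\end{align}
\end{corollary}
\begin{proof}
First take $n$ equal signatures $T$ of weight $\omega$ (a \emph{clique}). Given $T$, the columns
$u_{j_0},\dots,u_{j_n}$ are independent with mean $M$. So for the flat pattern the expected squared norm is
$v+nf(\omega)$. The choice $n=1$ gives $f(\omega)=O(\epsilon)$, and the choice $n=K$, $\omega=1/K$ gives
\eqref{eq:clique}.

Next take independent signatures of weights $w_1,\dots,w_K$. Again
$\E\langle u_{j_0},u_{j_i}\rangle=f(w_i)$. Given $j_0$, the leaves $u_{j_i}$ are independent, and their means are
the corresponding vectors $\bar M$. Thus $\E\langle u_{j_i},u_{j_{i'}}\rangle\le\sqrt{g(w_i)g(w_{i'})}$ for
distinct $i,i'\ge1$. For the pattern $y^*$ the expected squared norm is therefore at most
\[
v-\sum_i\frac{w_i}{\psi}f(w_i)+\frac1{2\psi^2}\sum_{i\ne i'}w_iw_{i'}\sqrt{g(w_i)g(w_{i'})}.
\]
It is at least $1-\epsilon-o(\epsilon)$. Now \eqref{eq:star} follows from
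$\sum_{i\ne i'}z_iz_{i'}\le(K-1)\sum_iz_i^2$.
\end{proof}

The next estimate says that a leaf overlaps the center more than it overlaps another leaf, by a margin
depending only on $\bar s$.

\begin{proposition}\label{prop:variance}
We have $f(\omega)-g(\omega)\ge\omega a-o(\epsilon)$.
\end{proposition}
\begin{proof}
Let $\nu\in\mathbb{R}^d$ count the occurrences of each row in $T$. Then $\E[\nu\mid j_0]=h\pi$. Since
$h\|\pi\|_2^2\le8\epsilon$, we also have $\E\|\nu\|_2^2\le h(1+8\epsilon)$. Writing $f=f(\omega)$ and $g=g(\omega)$,
\begin{align*}
h\,\E\langle u,\pi\rangle=\E\langle u,\nu\rangle
&=^{(a)}\E\langle M-\bar M,\nu\rangle+h\,\E\langle\bar M,\pi\rangle\\
&\le^{(b)}\sqrt{h(1+8\epsilon)(f-g)}+\sqrt{8\epsilon hg}.
\end{align*}
Here (a) holds because $\nu$ is a function of $T$ and $\bar M$ is a function of $j_0$, and (b) is the
Cauchy-Schwarz inequality. The same inequality gives
$\langle u,\pi\rangle=\sum_iu(i)^3/\|u\|_2^2\ge\|u\|_2^2/\|u\|_1$. So
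$\E\langle u,\pi\rangle\ge(1-\epsilon)/\sqrt{\bar s}$ by Jensen's inequality. As $g\le f=O(\epsilon)$, we obtain
$\sqrt{h/\bar s}\le\sqrt{f-g}+O(\epsilon)$, and hence $h/\bar s\le f-g+O(\epsilon^{3/2})$. Finally
$h/\bar s\sim\omega a$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Insert Proposition~\ref{prop:variance} in \eqref{eq:clique} and \eqref{eq:star}. Adding them with
multipliers $1-\psi$ and $2$, and using $\sum_iw_i^2=\psi^2$, we get
\begin{gather*}
(1-\psi)\epsilon_++2\epsilon_-\ge(1+\psi)a+\Delta-o(\epsilon),\\
\Delta\triangleq(1-\psi)Kg(1/K)+\sum_{i=1}^K\frac{w_i}{\psi}\Big(2-\frac{(K-1)w_i}{\psi}\Big)g(w_i).
\end{gather*}
We claim that $\Delta\ge0$. If $k\le5$, then $w_i\le1/k$ and $\psi\ge\sqrt{K-1}/k$ give
$(K-1)w_i/\psi\le\sqrt{K-1}\le2$, so every term is non-negative. If $k$ is an integer, then $K=k$,
$w_i=1/k$ and $\psi=k^{-1/2}$, so
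\[
\Delta=\big((k-\sqrt k)+(2\sqrt k-k+1)\big)g(1/k)=(\sqrt k+1)g(1/k)\ge0.
\]
Since $(1-\psi)\epsilon_++2\epsilon_-=4\epsilon-(1+\psi)\epsilon_+$, Proposition~\ref{prop:sphere} now yields
\[
2\sqrt{ab}\le a+b\le a+\epsilon_++o(\epsilon)\le\frac{4\epsilon}{1+\psi}+o(\epsilon).
\]
By \eqref{eq:ab}, $C\ge\frac12(1-\beta)^2(1+\psi)^2-o(1)$, and we let $\beta\to0$. For the remaining $k$, the
assumption on $m$ also holds with $\lceil k\rceil$ in place of $k$. This gives the bound stated after
Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Hanson-Wright Lemma}\label{sec:hw}

It remains to prove Theorem~\ref{thm:hw}. The assumptions are preserved when $Q$ is negated, and when the signs
of the $x_j$ are absorbed into $Q$. So we may assume $\lambda>0$ and $x_j\ge0$.

\subsection{Reduction to Connected Multigraphs}

For a multigraph $G$ with edge multiplicities $G_{j,j'}$, put
\[
\Phi_G(x)=\prod_{j<j'}\frac{(2\lambda x_jx_{j'})^{G_{j,j'}}}{G_{j,j'}!}.
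\]
Expanding one exponential for each pair gives
\begin{align}\label{eq:expand}
\exp\Big(\lambda\sum_{j\ne j'}Q_{j,j'}x_jx_{j'}\Big)=\sum_GQ^G\Phi_G(x),
\end{align}
where the empty multigraph contributes $1$. Call $G$ \emph{leafless} if all its degrees are at least $2$. For
$V\subseteq[m]$, let $F_V(x)$ be the sum of $\Phi_G(x)$ over the leafless $G$ with vertex set $V$.

\begin{proposition}\label{prop:connected}
We have $\log\E\exp(\lambda\sum_{j\ne j'}Q_{j,j'}x_jx_{j'})\le\sum_{|V|\ge2}p^{|V|-1}F_V(x)$.
\end{proposition}
\begin{proof}
As $Q$ is bounded, we can take expectations in \eqref{eq:expand} term by term. Then
\[
\sum_G\E Q^G\Phi_G\le^{(a)}\sum_{G\text{ leafless}}p^{\rk G}\Phi_G
\le^{(b)}\prod_{\substack{G\ne\emptyset\text{ leafless,}\\\text{connected}}}(1+p^{\rk G}\Phi_G)
\le^{(c)}\exp\Big(\sum_{|V|\ge2}p^{|V|-1}F_V\Big).
\]
Here (a) is the assumption on $Q$. Step (b) holds because $p^{\rk G}\Phi_G$ is non-negative and multiplicative
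over components. Step (c) uses $1+z\le e^z$ and the fact that a connected $G$ on $V$ has rank $|V|-1$.
\end{proof}

\subsection{Bounding the Weight of a Vertex Set}

\begin{proposition}\label{prop:vertexset}
If $|V|=n\ge2$, then $F_V(x)\le(e\lambda(n-1))^ne^{\lambda(n-1)}\prod_{j\in V}x_j^2$.
\end{proposition}
\begin{proof}
All degrees are at least $2$, so $F_V(z)/\prod_{j\in V}z_j^2$ is a power series with non-negative
coefficients. It is thus non-decreasing in each $z_j\ge0$. Define $z_j\ge x_j$ by
$z_j^2=x_j^2+\frac1{\lambda(n-1)}$ for $j\in V$. Then
\[
F_V(x)\le F_V(z)\prod_{j\in V}\frac{x_j^2}{z_j^2}\le F_V(z)(\lambda(n-1))^n\prod_{j\in V}x_j^2.
\]
By \eqref{eq:expand} on $V$ with all $Q_{j,j'}=1$, and by the Cauchy-Schwarz inequality,
\[
F_V(z)\le\exp\Big(\lambda\sum_{j\ne j'\in V}z_jz_{j'}\Big)
\le\exp\Big(\lambda(n-1)\sum_{j\in V}z_j^2\Big)\le e^{\lambda(n-1)+n}.\qedhere
\]
\end{proof}

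\subsection{Bounding the MGF}

\begin{proof}[Proof of Theorem~\ref{thm:hw}]
We have $\sum_{|V|=n}\prod_{j\in V}x_j^2\le1/n!$. Moreover, for $n\ge2$, Stirling's bound gives
$(n-1)^n/n!\le n^n/(e\cdot n!)\le e^{n-1}/\sqrt{2\pi n}\le e^{n-2}$. By
Proposition~\ref{prop:vertexset}, the sets of size $n$ therefore contribute at most
\[
p^{n-1}\lambda^ne^{2n-2}e^{\lambda(n-1)}=\lambda\rho^{n-1}
\]
to the sum in Proposition~\ref{prop:connected}. Summing over $n\ge2$ gives $\lambda\rho/(1-\rho)$.
\end{proof}

\section{Conclusion}

We have found the leading constant in the optimal dimension of sign-consistent JL transforms. For small
distortion it falls from $2$ to $1/2$, in units of $\epsilon^{-2}L^2/\log L$, as the input dimension falls from
$1/\delta$ to $\delta^{-o(1)}$. Our arguments do not settle the constant for non-integer $k>5$, for fixed
$\epsilon$ when $1<k<\infty$, for $\epsilon\le L^{-\Omega(1)}$, or for $m<L^4$.

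\end{document}
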